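# Global Minimum Conformations of Branched Alkanes: NP-Hardness for Every Lennard-Jones Force Field with Fixed Tetrahedral Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of the potential energy over torsion angles is shown to be NP-hard when the force field is fixed in advance and the input is only the structural formula of a branched alkane $\mathrm{C}_n\mathrm{H}_{2n+2}$. Bond lengths are fixed, bond angles are tetrahedral, and all torsion angles are free. The force field may be any uncharged, untruncated Lennard-Jones force field, with or without torsion terms. For every $\eta>0$ it is NP-hard to decide which of two isomers has the lower global minimum, even if the minima differ by at least $n^{1-\eta}$. The same holds for the conformational free energy at every fixed temperature, and the Boltzmann distribution cannot be sampled in polynomial time unless NP = RP. The proof requires no knowledge of the ground states. Tethered side chains form droplets with a convex equation of state, and the droplets are made to solve a packing problem.

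**Keywords:** Molecular Conformations, Torsion Angles, Transferable Force Field, NP-Hardness, Free Energy, Convex Lower Bounding

## 1. Introduction

Molecular mechanics rests on transferability: one table of parameters serves for all molecules. Once the table is chosen, the energy surface of a molecule is determined by its structural formula. Maranas and Floudas [11] posed the global minimization problem in this form, with bond lengths and angles frozen, and solved it by branch and bound in the torsion angles. Their upper bound on the number of iterations is exponential in the number of angles, and their lower bound is linear. They related the former to the hardness of global optimization in general, but reported behavior much closer to the latter.

General hardness says nothing about the particular functions that a force field generates. The known reductions for molecular problems fall into three groups.

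1. *The instance is written into the energy parameters.* This is the case in the work of Wille and Vennik on clusters [16] and of Ngo and Marks on carbon chains [13]. The latter is the closest precursor of the present work. See also [1] for ionic crystals.
2. *The molecule is confined to a lattice.* Examples are the folding models of [4, 5, 15], and those of Hart and Istrail [10], which admit potentials of Lennard-Jones type.
3. *The atoms choose among sites supplied with the input.* This is the setting of Adib [2], and of Navarro and Emmerich [12], who treat the fixed Coulomb potential.

To our knowledge, no earlier result covers a free molecule in continuous space under a fixed Lennard-Jones force field. The obstacle is that a reduction normally uses components whose optimal conformations are known. A large flexible molecule packs against itself in a way that has not been determined rigorously, and all its parts interact.

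In this work the unknown packing is never determined. Its effect is collected in one convex function, the energy per carbon atom at a given volume. A fluid under positive pressure prefers more volume, whatever its microscopic structure, and the volume available to it can be programmed through the connectivity. The argument therefore applies to all values of the parameters and to all temperatures.

The division into boxes is taken from the theory of the thermodynamic limit [7, 14]. Closing a chain with six torsion angles goes back to Gō and Scheraga [9]. The encoding of numbers in slightly perturbed radii follows hardness proofs for disk packing [3, 6].

## 2. Problem Discussion

The question studied here is the following:

*"With the force field fixed once and for all, how hard is it to pass from the structural formula of a molecule to its most stable conformation?"*

The assumptions, in force throughout, are these.

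1. The molecule $G$ is an alkane. Its $n$ carbons form a tree with degrees at most four, and hydrogens fill the remaining valences. The input is this tree, with a handedness at each carbon.
2. C–C bonds have length 1, C–H bonds have a fixed length in $(1/2,1)$, and all bond angles equal $\arccos(-1/3)$. Each carbon with its four bonds is thus a rigid body. The $n-1$ torsion angles $t$ range over the full circle.
3. The interaction *sites* are either all atoms or only the carbons. The type of a site is its element and, for a carbon, its number of hydrogens.
4. The energy is
$$V(t)=\sum_{i<j}\left(\frac{B_{ij}}{r_{ij}^{12}}-\frac{A_{ij}}{r_{ij}^{6}}\right)+\sum\psi_{ijkl}(\phi_{ijkl}).$$
The first sum is over sites at least three bonds apart, and $B_{ij}>0$, $A_{ij}\ge0$ depend only on the types. The second is over four-atom chains. Each $\psi_{ijkl}$ is a continuous periodic function of the dihedral angle, possibly zero, that depends only on the four elements.

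The carbon and hydrogen parameters and bond lengths of [11] are an admissible choice.

For a function $X$ on a torus with normalized measure, put
$$\langle X\rangle=-T\log\int e^{-X/T}\quad(T>0),\qquad \langle X\rangle=\inf X\quad(T=0).$$
The free energy is $F_T(G)=\langle V\rangle$, so that $F_0$ is the global minimum $V^*$. The bracket is monotone, is additive over functions of disjoint variables, and satisfies
$$\Big\langle\min_{j\le p}X_j\Big\rangle\ge\min_{j\le p}\langle X_j\rangle-T\log p.\tag{1}$$

We write $e_0$ for the limiting energy per carbon of a long unbranched alkane in its planar zigzag conformation.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the force field, on $T$, on the integer $\sigma$ of Section 5, and on a fixed compact range of specific volumes. They never depend on the instance or on the size of the molecule.

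The main results are Theorems 4–6 in Section 9. The next section gives the energy estimates on which they rest.

## 3. Energy Estimates

For a finite set $Y$ of distinct points, define the *repulsion* $E(Y)=\sum|y-y'|^{-12}$, summed over all pairs. Note that each pair potential is at least $-C(1+r)^{-6}$.

**Property 1:** *Consider alkane fragments with $n$ carbons in all, site set $Y$, energy $V$ and repulsion $E$. Let $\nu_z$ be the numbers of sites in the cells of a unit grid. Then*
$$V\ge cE-Cn,\qquad \sum_z\nu_z^2\le C(E+n),$$
$$\sup_x\sum_{y\in Y}(1+|x-y|)^{-5}\le C(E+n)^{1/2},\qquad \sum_{x,y\in Y}(1+|x-y|)^{-5}\le C(E+n).$$

**Proof:** Use cells of side $\rho\le1$. Counting pairs within a cell gives $\sum\nu_z^2\le|Y|+C\rho^{12}E$. For $\rho=1$ this is the second inequality. The last two follow from $2\nu_z\nu_{z'}\le\nu_z^2+\nu_{z'}^2$ and the summability of $(1+|z|)^{-5}$ over $\mathbb Z^3$.

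In the same way, pairs at distance greater than $\rho$ contribute at most $C\rho^{-6}\sum\nu_z^2$ to $\sum r^{-6}$. The other pairs contribute at most $\rho^6E$. Hence
$$\sum r^{-6}\le C\rho^6E+C\rho^{-6}n.$$
The torsion terms and the pairs omitted from $V$ contribute $O(n)$. A small fixed $\rho$ now gives the first inequality. □

An energy of order $n$ still allows a few very crowded places. The next property permits new atoms to be added even there.

**Property 2:** *Let $x_1,\dots,x_p:[0,1]\to\mathbb R^3$ satisfy*
$$\kappa|z-z'|\le|x_j(z)-x_j(z')|\le\kappa^{-1}|z-z'|.\tag{2}$$
*For every finite set $Y$ there is a $z$ with*
$$\sum_{j}\sum_{y\in Y}|x_j(z)-y|^{-12}\le C(\kappa)\,p^{13}\,(1+E(Y))^{25/26}.$$

**Proof:** Write $E=E(Y)$ and $\delta=\theta p^{-1}(1+E)^{-1/13}$, with $\theta=\theta(\kappa)$ small. Suppose that for every $z$ some $x_j(z)$ is within $\delta$ of $Y$. A given pair $(j,y)$ accounts for a set of parameters of diameter at most $2\delta/\kappa$. Some curve therefore passes within $\delta$ of $\nu\ge\kappa/(2p\delta)\ge2$ points of $Y$.

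Assign to each of these points a parameter at which this happens, and order the parameters. At least half of the consecutive gaps are at most $2/(\nu-1)$. The corresponding points are at most $Cp\delta$ apart. Thus
$$E\ge c(p\delta)^{-13}=c\,\theta^{-13}(1+E),$$
which is false for small $\theta$.

So there is a $z$ for which every $x_j(z)$ is at least $\delta$ from $Y$. Fix $j$, and let $d_1\le d_2\le\cdots$ be the distances from $x_j(z)$ to the points of $Y$. The $i$-th point is within $2d_i$ of all earlier ones, so $\sum_i(i-1)(2d_i)^{-12}\le E$. For every integer $I\ge1$ it follows that
$$\sum_i d_i^{-12}\le I\delta^{-12}+2^{12}E/I.$$
Take $I=\lceil(1+E)^{1/26}\rceil$ and sum over $j$. □

**Remark:** What matters below is that the exponent $25/26$ is less than one.

The next section produces families of the form (2) that respect the covalent geometry exactly.

## 4. Chain Closure in Internal Coordinates

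A *port* is a carbon, placed as a rigid body, together with a bonded *bare* carbon whose other three neighbors have not yet been placed. A *bridge* between two ports is a chain $c_0,\dots,c_L$ with the prescribed bond lengths and angles, in which $(c_0,c_1)$ and $(c_L,c_{L-1})$ are the ports. Its *new atoms* are the carbons $c_2,\dots,c_{L-2}$ and two hydrogens on each of $c_1,\dots,c_{L-1}$.

The infinitesimal rotation about the line through $x$ with direction $p$ has coordinates $(p,x\times p)\in\mathbb R^6$. A chain is called *regular* if the rotations about its bonds span $\mathbb R^6$. Equivalently, the placement of its last body is a submersive function of its torsion angles.

Let $a_0,\dots,a_3$ be unit vectors with $a_i\cdot a_j=-1/3$ for $i\ne j$.

**Property 3:** *There are constants $L$ and $\kappa>0$ with the following property. Any two ports with $|c_0-c_L|\le10$ are joined by a family of bridges, indexed by $z\in[0,1]$, in which every new atom satisfies (2) and any two new atoms stay at least $\kappa$ apart.*

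**Proof:** Attach to each $c_j$ the frame determined by its incoming and outgoing bonds, using any other bond at the two ends. As in [11], consecutive frames differ by a rigid motion $\mathbf B(t_j)$ that is analytic in the torsion angle of the bond $c_{j-1}c_j$. Bridges are the solutions of
$$\mathbf B(t_1)\cdots\mathbf B(t_L)=\mathbf S,$$
where $\mathbf S$ ranges over a compact subset $\mathcal K$ of the group of proper rigid motions.

*Existence.* The chair form of cyclohexane has bond vectors $p_1,p_2,p_3,-p_1,-p_2,-p_3$, with $(p_1,p_2,p_3)=(a_1,-a_2,a_3)$. We verify the classical fact that it is regular. In a linear relation with coefficients $\lambda_i$, the direction components give $\lambda_{i+3}=\lambda_i$. The moment components then give
$$(\lambda_1+\lambda_2)\,p_1\times p_2+(\lambda_1+\lambda_3)\,p_1\times p_3+(\lambda_2+\lambda_3)\,p_2\times p_3=0,$$
so all $\lambda_i$ vanish.

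Since the ring closes, regular six-bond chains realize an open neighborhood $U$ of the identity. The group is connected, so the powers $U^j$ increase to the whole group, and $\mathcal K\subset U^j$ for some $j$. Put $L=18j$. Writing $\mathbf S$ as the product of the identity, $\mathbf S$ and the identity gives a solution whose three thirds are all regular. Near it the solutions form a manifold. On this manifold the torsions of any two thirds can be varied freely, with the remaining third compensating.

*Distinct atoms.* Let new atoms $x,x'$ belong to the bodies $c_i,c_{i'}$, where $i\le i'$. Their squared distance is an analytic function of $t_{i+1},\dots,t_{i'}$, and it is nonzero in the planar zigzag. If these torsions avoid one third, they can be varied freely. Otherwise $x$ is a nonconstant analytic function of the first third, while $x'$ is determined by the last third and the fixed body $c_L$. In both cases $x=x'$ holds only on a nowhere dense set of solutions. We may therefore pass to a nearby solution at which all new atoms are distinct.

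*Motion.* Let a new atom $x$ belong to $c_i$ with $i\le L/2$. Rotation about bond $i$, if $x$ is a hydrogen, or about bond $i-1$, if $x$ is a carbon, gives $x$ a nonzero velocity. The last third compensates without moving $x$. The case $i>L/2$ is symmetric. Hence the tangent vectors that fix a given new atom form a proper subspace, and some tangent vector moves all new atoms.

A short smooth arc in this direction has the required properties for some $\kappa$. By the implicit function theorem it persists, with $\kappa/2$, for all nearby $\mathbf S$. Compactness of $\mathcal K$ completes the proof. □

The next section introduces the side chains that will carry almost all the atoms.

## 5. Convex Lower Bounding Function for a Fluid of Side Chains

Let $\Gamma$ be the lattice generated by $b_i=a_i-a_0$, $i=1,2,3$. A *step* $b_i$ from $x\in\Gamma$ is the two-bond chain $x,\ x+a_i,\ x+b_i$. Fix a large integer $\sigma$. A *link* in direction $i$ consists of $\sigma$ steps $b_i$, then the steps $b_1,b_2,b_3$, and then $\sigma$ more steps $b_i$. Its displacement is $\tilde b_i=2\sigma b_i+b_1+b_2+b_3$.

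For $k\ge2$, take the nodes $j_1\tilde b_1+j_2\tilde b_2+j_3\tilde b_3$ with $0\le j_i<k$. Each node other than the origin is reached by a link from the node obtained by lowering its last nonzero coordinate by one. Add a bare carbon at $a_0$, and saturate all other carbons with hydrogens. This alkyl group is called a *particle*. The carbon at the origin is its *head*, which forms a port with the bare carbon. The torsions of the link bonds are called *internal*.

Each link stays within a bounded distance of an edge of the node grid, and links that meet at a node leave it along different half-axes. For large $\sigma$ the carbons therefore occupy distinct sites of the diamond lattice $\Gamma\cup(\Gamma+a_0)$. By Assumption 2, all atoms occupy distinct points of a fixed discrete $\Gamma$-periodic set $\Pi$. We call this the *lattice conformation*.

A particle has $s=2+(k^3-1)(4\sigma+6)$ carbons. In every conformation it lies within $d=3k(4\sigma+6)$ of its head, and $s^{1/3}\le d\le Cs^{1/3}$.

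**Property 4:** *(a) Fix the head as a rigid body. For every $\delta>0$, the internal torsions that keep all atoms within $\delta$ of their lattice positions have measure at least $e^{-C(\delta)s}$.*

*(b) The lattice conformation has energy at most $(e_0+C_0/\sigma)s$, with $C_0$ independent of $\sigma$ and $k$.*

**Proof:** (a) The six bonds of the steps $b_1,b_2,b_3$ form a regular chain. To see this, project along $a_0$. Three bonds become the sides of a triangle, and the other three become its vertices. In a linear relation, the direction components normal to $a_0$ force the sides to have equal coefficients. The moment along $a_0$ forces these coefficients to vanish. The remaining three lines are parallel and not coplanar, so they are independent.

The implicit function theorem now gives a neighborhood $U$ of the identity and a constant $c(\delta)>0$ with the following property. Suppose that the first body of a link is displaced, relative to its lattice frame, by an element of $U$. Then a set of link torsions of measure at least $c(\delta)$ displaces the last body by an element of $U$, and every atom of the link by at most $\delta$. Apply this to the links in order of distance from the head, and multiply the measures.

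(b) Each link consists of two planar zigzags of $2\sigma$ bonds and $O(1)$ other atoms. Each zigzag contributes $2\sigma e_0+O(1)$. An atom at distance $\rho$ from the nearer end of its zigzag is at distance at least $c(1+\rho)$ from all atoms outside that zigzag, uniformly in $\sigma$. Its repulsion with them is $O((1+\rho)^{-9})$. These terms sum to $O(1)$ per link. □

From now on $w$ is a large integer, $k$ is so large that $s\ge w^{2000}$, and a *box* is a cube of side $\Lambda=wd$. Let $X$ be the energy of $j$ unconnected particles, and define
$$g(j)=\inf\,\langle X\rangle.$$
The bracket is over the internal torsions, and the infimum is over all rigid placements of the $j$ heads in a box. Let $f$ be the greatest convex function on $[0,\infty)$ with $f(j)\le g(j)$ at all integers. Put
$$e(u)=\frac{u}{\Lambda^3}\,f\!\left(\frac{\Lambda^3}{us}\right).$$
This is the free energy per carbon at *specific volume* $u$. If $P$ particles are divided among $J$ boxes, with $j_b$ in box $b$, then Jensen's inequality gives
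$$\sum_b g(j_b)\ge Jf(P/J)=Ps\;e\!\left(\frac{J\Lambda^3}{Ps}\right).\tag{3}$$

**Property 5:** *The function $e$ is convex and nonincreasing. Uniformly in $w$ and $k$, it satisfies $c/u-C\le e(u)\le C(u)$, and so it is uniformly Lipschitz on each compact subinterval of $(0,\infty)$. If $T=0$, there is a constant $u_0$ with $e(u_0)\le e_0+C_0/\sigma+1/w$.*

**Proof:** The sites of the particles in a box occupy at most $C\Lambda^3$ unit cells. Property 1 and the Cauchy–Schwarz inequality give
$$g(j)\ge c(js)^2/\Lambda^3-Cjs.\tag{4}$$
The right side is convex, so it also bounds $f$ from below. This gives the lower bound on $e$, and also $f(0)=0$. Hence $f(x)/x$ is nondecreasing and $e$ is nonincreasing. The function $e$ is convex because it is a perspective of $f$.

For the upper bound, place $\lfloor w/4\rfloor^3\ge c\Lambda^3/s$ particles in the lattice conformation, with heads at points of $\Gamma$ that are well inside the box and at least $3d$ apart. Different particles are at least $d$ apart. Their interaction per carbon is thus at most $Cw^3s\,d^{-12}\le1/w$. With Property 4(b), this proves the last assertion.

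To reach any fixed density $\rho$, superpose a bounded number of such arrays. Translate them by fixed small vectors whose differences avoid the discrete set $\Pi-\Pi$. All sites are then at least $3\delta$ apart, for some $\delta=\delta(\rho)>0$. Keep any $j$ of the particles. By Property 4(a), the sites stay at least $\delta$ apart on a set of torsions of measure at least $e^{-C(\rho)js}$. On this set $X\le C(\rho)js$. Hence
$$g(j)\le C(\rho)\,js\qquad\text{for } j\le\rho\Lambda^3/s.\tag{5}$$
Taking $j=\lceil\Lambda^3/(us)\rceil$ gives $e(u)\le g(j)/(js)\le C(u)$. □

The lower bound (3) is nearly attained.

**Property 6:** *If $u=J\Lambda^3/(Ps)$ lies in a fixed compact subinterval of $(0,\infty)$, then $P$ particles can be divided among $J+1$ boxes so that $\sum_b g(j_b)\le Ps\,e(u)+C\Lambda^3$.*

**Proof:** Put $x=P/J$. Since $g$ grows superlinearly, there are integers $j'\le x\le j''$ and $\theta\in[0,1]$ with
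$$x=\theta j'+(1-\theta)j'',\qquad f(x)=\theta g(j')+(1-\theta)g(j''),$$
where $f$ is affine on $[j',j'']$ and equals $g$ at the endpoints. Its slope there is at most $(f(2x)-f(x))/x\le Cs$. Thus $g(j'')\le Csj''$, and (4) gives $j''\le C\Lambda^3/s$.

Put $j'$ particles in each of $\lfloor\theta J\rfloor$ boxes and $j''$ in each of $\lfloor(1-\theta)J\rfloor$ boxes. At most $2j''$ particles remain, and they go into one more box. By (4) and (5), all values of $g$ involved are $O(\Lambda^3)$. □

**Remark:** The function $e$ depends on $w$ and $k$. It is never computed, and it need not converge to a limit.

## 6. A Packing Problem for Tethered Balls

**Definition 1:** A *ball system* is a list of radii $r_i>0$, tether lengths $\ell_i\ge0$ and volumes $\mu_i>0$, for $i=1,\dots,q$. Put $W=\sum\mu_i$. The system has *size at most $M$* if $q$, $W$ and all $r_i,\ell_i,1/\mu_i$ are at most $M$.

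**Definition 2:** A *placement* is a list $y$ of centers with $|y_i|\le\ell_i$. Its volume $\operatorname{vol}(y)$ is the volume of $\bigcup B(y_i,r_i)$. It is *perfect* if there are convex sets $D_i\subset B(y_i,r_i)$ with disjoint interiors and volumes $\mu_i$.

*Numerical three-dimensional matching* asks whether three lists of $m$ positive integers can be grouped into $m$ triples, each containing one number from each list and each having a given sum $S$. It is NP-complete even when the numbers are written in unary [8, Problem SP16].

**Theorem 1:** *From a unary matching instance one can compute in polynomial time a polynomially bounded integer $M$, a ball system of size at most $M$ (to any inverse polynomial accuracy), and a polynomial-time test on lists of centers, such that:*

*(i) if the instance is solvable, there is a perfect placement;*

*(ii) the test accepts every list whose centers are within $1/M$ of those of a placement of volume greater than $(1-1/M)W$;*

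*(iii) if the test accepts any list, the instance is solvable.*

The proof is given in the Appendix. Increasing $M$ preserves all the assertions, so we take $M$ larger than any constant needed below. The next section turns a ball system into a molecule.

## 7. Steps of the Construction

The data are a ball system of size at most $M$ and a specific volume $v$ from a fixed compact interval.

**STEP 1 - Scales**

Put $w=M^7$, choose $k$ with $s\ge w^{2000}$, and set
$$P=w^7,\qquad N=Ps,\qquad \gamma=(vN/W)^{1/3}.$$
The ball system will be magnified by the factor $\gamma$. Since $W\le w$, we have $\Lambda/\gamma\le C/w$. Choose integers $P_i=P\mu_i/W+O(1)$ with sum $P$.

**STEP 2 - Pieces**

Three kinds of pieces are used.

- A *rod* is an unbranched chain of $2w$ bonds with a port at each end. As a planar zigzag it spans $\ell_0=2w\sqrt{2/3}$.
- A *fork* is a CH group with three ports.
- A *cap* is an unbranched chain of between 2 and $3w$ carbons, with a port at one end and a methyl group at the other.

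Ports are always joined by bridges, with the $L$ of Property 3. These words describe connectivity only, and every torsion angle remains free.

**STEP 3 - Hubs and Tethers**

A *hub* with $j$ ports is a row of $j$ forks whose two extreme ports are closed by caps. A *tether of span $x$* is a row of $2J\ge2$ rods, with $x\le2J\ell_0\le x+3\ell_0$.

Take a root hub with $q$ ports, and for each $i$ a hub with $P_i+1$ ports. Join the root to hub $i$ by a tether of span $\gamma\ell_i$. Join hub $i$ to each of $P_i$ particles by a tether of span $\gamma r_i$.

**STEP 4 - Adjustment of the Formula**

Everything outside the particles is called the *trunk*. So far it has at most $CP(\gamma M+w)\le N^{2/5}/2$ carbons. Insert a row of rods, the *tail*, before one cap, and adjust the length of that cap so that
$$n=N+\lfloor N^{2/5}\rfloor.$$

This defines the alkane $G$. All molecules built with the same $\sigma$, $M$ and $k$ are isomers. The torsions that are not internal are called *trunk torsions*. There are at most $2N^{2/5}$ of them, and they determine the rigid placements of all heads.

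Hold the first fork of the root fixed at the origin, and let $\gamma\hat y_i$ be the position of the first fork of hub $i$. Second neighbors along a chain are $2\sqrt{2/3}$ apart, so a chain of $j$ bonds spans at most $j\sqrt{2/3}+1$. Bridges make up a fraction $O(1/w)$ of a tether, and hubs have diameter $O(P)$. Hence $|\hat y_i|\le\ell_i+CM/w$.

Let $y$ be the placement nearest to $\hat y$, and call it the *placement of the trunk*. In every conformation,
$$|y_i-\hat y_i|\le CM/w,\quad\text{and the heads attached to hub }i\text{ lie in }\gamma B(y_i,\,r_i+CM/w).\tag{6}$$

The next section bounds the free energy of $G$ from both sides.

## 8. Bounds on the Free Energy

Fix a constant $C_1>0$ with $e\le C_1-2$ on the range of specific volumes in use. Note that $w^{20}\le N^{1/100}$.

**Theorem 2:** *Fix the trunk torsions, and suppose that $\operatorname{vol}(y)\le\theta W$ with $\theta\in[1/2,1]$. Then the bracket over the internal torsions satisfies*
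$$\langle V\rangle_{\rm int}\ge N\big(e(\theta v)-C/M^2\big).$$

**Proof:** Consider the $w$ grids of boxes obtained by translating one grid by $jd(1,1,1)$, $0\le j<w$. In each grid, assign every particle to the box that contains its head. Let $X_j$ be the energy of the particles with all interactions between different boxes of grid $j$ omitted.

By (6), the $J$ occupied boxes of any one grid have total volume at most $\gamma^3(\theta W+CM^4/w)$. Hence $J\Lambda^3/N\le v(\theta+C/M^2)$. Additivity of the bracket, inequality (3) and Property 5 give
$$\langle X_j\rangle\ge N\big(e(\theta v)-C/M^2\big).$$

Now take internal torsions with $V\le C_1N$. Then $E\le CN$ by Property 1. The terms of $V$ that involve the trunk sum to at least $-CN^{2/5}N^{1/2}$, by the third inequality of Property 1.

If two particle sites are at distance $r$, their heads are within $r+2d$ of each other. The heads lie in different boxes for at most $C(1+r)$ of the $w$ grids. By the fourth inequality of Property 1, the omitted interactions, averaged over $j$, are at least
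$$-\frac Cw\sum(1+r)^{-5}\ge-\frac{CN}{w}.$$
Thus, for all internal torsions,
$$V\ge\min\Big(C_1N,\ \min_jX_j-CN/w\Big).$$
Inequality (1) completes the proof. □

For the opposite bound, the trunk must be threaded through a fluid of unknown structure.

**Property 7:** *Let $y$ be a placement. Give the particles any positions and conformations with energy $X\le C_1N$, such that the heads belonging to hub $i$ lie in $\gamma B(y_i,r_i)$. Without moving the particles, the trunk can be added so that $V\le X+CN^{0.99}$ and $E\le CN$.*

**Proof:** Give the forks and caps of hub $i$ the nominal position $\gamma y_i$, and those of the root the position $0$. A tether of $2J$ rods must join two points at distance at most $2J\ell_0$. Lay its rods, as planar zigzags, end to end along the two equal sides of a possibly degenerate isosceles triangle. Lay the tail, followed by its cap, along a ray. Caps are also taken as planar zigzags.

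Insert these pieces one at a time, allowing each to be translated along a unit segment. Ports that must be joined are then within distance 10. Insert the bridges one at a time, using the families of Property 3.

Each insertion adds at most $Cw$ sites, which stay in a ball of radius $Cw$ about a nominal position. Choose its parameter by Property 2, taking for $Y$ the sites already present in the concentric ball of twice the radius. No two sites coincide, so the final repulsion $E$ is finite.

A point of space lies in $O(1)$ of the doubled balls along any one tether or the tail, and hence in $O(P)$ of them altogether. Therefore $\sum E(Y)\le CPE$, where the sum is over at most $N^{2/5}$ insertions. Sites outside the doubled ball contribute at most $C(E+N)^{1/2}$ per new site, by Property 1. Sites of the same insertion contribute $O(1)$ per new site.

Let $E_0\le CN$ be the repulsion of the particles alone. Hölder's inequality gives
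$$E-E_0\le Cw^{13}(N^{2/5})^{1/26}\big(P(E+N)\big)^{25/26}+CN^{2/5}(E+N)^{1/2}.$$
Since $w^{13}P\le N^{1/100}$ and $\frac1{100}+\frac1{65}-\frac1{26}<-\frac1{100}$, the right side is at most $CN^{-1/100}(E+N)$. It follows that $E\le CN$, and then that $E-E_0\le CN^{0.99}$. Finally, $V-X\le C(E-E_0)+CN^{2/5}$. □

**Theorem 3:** *If the ball system has a perfect placement, then $F_T(G)\le N\big(e(v)+C/M^2\big)$.*

**Proof:** Take a grid of cubes of side $\Lambda+3d$, and let $J_i+1$ be the number of cubes inside $\gamma D_i$. The convex set $D_i$ has surface area at most $4\pi M^2$. The part of $\gamma D_i$ not covered by these cubes therefore has volume at most $C\gamma^3M^2/w$. Consequently
$$\frac{J_i\Lambda^3}{P_is}=v\big(1+O(M^3/w)\big).$$

Center a box in each cube. Distribute the $P_i$ particles among the boxes in $\gamma D_i$ by Property 6, and place the heads so that each $g(j_b)$ is attained to within 1. Sites from different boxes are at least $d$ apart, so their total interaction is at most $CN^2d^{-12}\le C$. Since $q\Lambda^3\le CN/w^3$, the energy $X$ of all particles satisfies
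$$\langle X\rangle\le N\big(e(v)+C/M^2\big)\le(C_1-1)N.$$
If $T=0$, Property 7 finishes the proof.

Let $T>0$. The internal torsions with $X>C_1N$ carry at most half of $\int e^{-X/T}$. For each of the others, Property 7 supplies trunk torsions with $V\le X+CN^{0.99}$ and with all sites at least $cN^{-1/12}$ apart.

Change each trunk torsion by at most $N^{-6}$. Each distance changes by $O(N^{-4})$, the total pair energy by $O(1)$, and the torsion terms by $O(N^{2/5})$. The bound $V\le X+CN^{0.99}$ thus holds on a set of trunk torsions of measure at least $\exp(-CN^{2/5}\log N)$. Fubini's theorem gives $F_T(G)\le\langle X\rangle+CN^{0.99}$. □

In the next section these two bounds are combined with the positivity of the pressure.

## 9. Proof of Hardness

Suppose that $e(v)-e(u)\ge c$ for some $u$ with $v<u\le C$. Convexity then gives
$$e(v'')-e(v')\ge c\,(v'-v'')\qquad\text{for } v''\le v'\le v.\tag{7}$$
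By Property 5 there is a rational constant $v_1<1$ such that $e(v_1)\ge e(1)+1$ for all $w$ and $k$. So (7) holds for $v=v_1$.

Given $\eta>0$, we always take the least $k$ with $s\ge w^{2000}$ and $s^\eta\ge M^2$. The construction then takes polynomial time, and $n^{1-\eta}\le n/M^2$.

**Theorem 4:** *Fix a force field as in Section 2, a temperature $T\ge0$ and $\eta>0$. The following problem is NP-hard under polynomial-time many-one reductions. Given two alkanes $G,G'$ with the same formula $\mathrm C_n\mathrm H_{2n+2}$ and with $|F_T(G)-F_T(G')|\ge n^{1-\eta}$, decide whether $F_T(G)<F_T(G')$.*

*In particular, it is NP-hard to approximate $V^*$, or $F_T$, to within $n^{1-\eta}$.*

**Proof:** Put $v=v_1$, $v'=(1-\frac1{2M})v$ and $v''=(1-\frac1M)v$. Build $G$ from the ball system of Theorem 1, with specific volume $v$. Build $G'$, with the same $M$ and $k$, from the single ball $r=1$, $\ell=0$, $\mu=4\pi/3$, with specific volume $v'$. The same function $e$ governs both molecules. Theorems 2 and 3 give
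$$|F_T(G')-Ne(v')|\le CN/M^2.$$

If the matching instance is solvable, Theorem 3 gives $F_T(G)\le Ne(v)+CN/M^2$.

If it is not, parts (ii) and (iii) of Theorem 1 show that every placement has volume at most $(1-1/M)W$. Theorem 2 then applies to all trunk torsions, so $F_T(G)\ge Ne(v'')-CN/M^2$.

By (7), the difference $F_T(G)-F_T(G')$ is negative in the first case and positive in the second. Its absolute value is at least $cN/M-CN/M^2\ge n^{1-\eta}$. For the last assertion, apply this with $\eta/2$. □

Hardness does not depend on molecules of high energy.

**Theorem 5:** *Fix a force field as in Section 2 and $\eta,\delta>0$. Unless P = NP, no polynomial-time algorithm finds torsion angles with $V(t)\le V^*+n^{1-\eta}$ for all alkanes with $V^*\le(e_0+\delta)n$.*

**Proof:** Take $T=0$, and choose $\sigma$ with $C_0/\sigma\le\delta/5$. By Property 5 there are constants $u_1<u_0$ with $e(u_1)\ge e_0+\delta$ and $e(u_0)\le e_0+\delta/4$. Since $e$ is uniformly Lipschitz, a fixed finite set of rationals in $[u_1,u_0]$ always contains some $v$ with
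$$e_0+\delta/2\le e(v)\le e_0+3\delta/4.$$
Inequality (7) holds for this $v$.

For each member of the finite set, build $G$, run the supposed algorithm for its allotted time, and apply the test of Theorem 1 to $\hat y$. An unsolvable instance is never accepted.

For a solvable instance and the value of $v$ just described, Theorem 3 gives $V^*\le(e_0+\delta)n$. The returned conformation therefore has $V\le N(e(v)+C/M^2)$. Theorem 2 and (7) force $\operatorname{vol}(y)>(1-1/M)W$. By (6), the test accepts. □

Say that an algorithm *samples approximately* if, for every alkane, its output can be coupled with a vector of density proportional to $e^{-V/T}$ so that, with probability at least $1/2$, all angles agree to within $n^{-3}$.

**Theorem 6:** *Fix a force field as in Section 2 and any $T>0$. Unless NP = RP, no randomized polynomial-time algorithm samples approximately.*

**Proof:** Build $G$ with $v=v_1$, draw a sample, and test $\hat y$. An unsolvable instance is never accepted.

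For a solvable instance, Theorems 2 and 3 and (7) bound the Boltzmann probability of the event $\operatorname{vol}(y)\le(1-1/M)W$ by $e^{-cN/M}\le1/4$. Errors of $n^{-3}$ in the angles change $\hat y$ by $O(1/\gamma)$. The test therefore accepts with probability at least $1/4$. □

The last consequence concerns the lower bounds that deterministic methods produce.

**Corollary:** *Suppose in addition that the parameters are rational and the torsion terms are rational trigonometric polynomials. Fix $\eta>0$. Unless NP = coNP, no sound system of certificates, checkable in polynomial time, gives every alkane a certificate of polynomial length for a lower bound within $n^{1-\eta}$ of $V^*$.*

**Proof:** Apply the reduction of Theorem 4 with $T=0$ and $\eta/2$. An unsolvable instance would be certified by a lower bound for $G$ together with a conformation of $G'$ whose energy is smaller by at least 1. A minimizer of $G'$ has $E\le Cn$, so $O(\log n)$ bits per angle suffice, and the energy can be evaluated accurately enough in polynomial time. □

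**Remark:** A branch and bound tree is such a certificate, provided that its subdivisions and node bounds can be checked in time polynomial in $n$. Unless NP = coNP, no choice of such underestimators and no branching rule keeps the tree polynomial on all alkanes.

## 10. Summary and Conclusions

The conformation problem of [11] was shown to be NP-hard for acyclic saturated hydrocarbons with fixed tetrahedral geometry, under every uncharged Lennard-Jones force field. The result holds for additive errors as large as $n^{1-\eta}$. It extends to the ranking of isomers, to free energies, and to Boltzmann sampling at every fixed positive temperature. The instance is carried by the structural formula alone.

Branching is essential for alkanes. An unbranched alkane is specified by $n$, so its approximate minimum can be supplied as polynomial advice. As observed for free Coulomb crystals in [12], such a problem is not NP-hard unless NP ⊂ P/poly.

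The results are asymptotic and concern the worst case, and the molecules constructed are far larger than those met in practice. The proof uses the inextensibility of the tethers, so it does not cover harmonic bond stretching. Partial charges, unbranched heteropolymers, and errors proportional to $n$ are also not covered.

## Appendix: Proof of Theorem 1

### A.1. The Ball System

Let the three lists be $x_j,x_j',x_j''$, $j=1,\dots,m$. We may assume that $m$ exceeds a large constant, that all numbers are less than $S$, and that their total is $mS$. Put
$$a=m/\pi,\qquad R=a\sqrt{7/3},\qquad h=a\sqrt{4/3}.$$

Two balls, the *poles*, have radius $R$ and tether length $h$. Each has $\mu$ equal to half the volume of their union when they are centered at $(0,0,\pm h)$.

Every other ball, of radius $r$, has $\mu$ equal to its own volume, and tether length
$$\ell(r)=\sqrt{(R+r)^2-h^2}=\sqrt{a^2+2Rr+r^2}.$$
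Its *track* is the horizontal circle of radius $\ell(r)$ about the origin. A ball centered on its track touches both poles, when these are at $(0,0,\pm h)$. The groove between the poles plays the role of the shelf in [3].

Measure angles by arc length on the circle of radius $a$, so that a full turn is $2m$. Two balls on their tracks have disjoint interiors exactly when their angular distance is at least
$$\Theta(r,r')=2a\arcsin\sqrt{\frac{(r+r')^2-(\ell(r)-\ell(r'))^2}{4\ell(r)\ell(r')}}.$$
This function is analytic in $(r,r',1/a)$ near the points with $r,r'\in\{1,1/4\}$ and $1/a=0$. At $1/a=0$ it equals
$$\sqrt{(r+r')^2-\tfrac73(r-r')^2}.$$
The limiting values at $(1,1)$, $(1,\frac14)$ and $(\frac14,\frac14)$ are $2$, $\frac12$ and $\frac12$. The derivatives in the second variable at these points are $1$, $6$ and $1$.

By the implicit function theorem there are $\beta=1+O(1/m)$ and $\rho=\frac14+O(1/m)$ with
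$$\Theta(\beta,\beta)=2,\qquad \Theta(\beta,\rho)+\Theta(\rho,\rho)=1.$$
Both can be computed by bisection. For consecutive balls of radii $\beta,\ \rho+\delta_1,\ \rho+\delta_2,\ \rho+\delta_3,\ \beta$, the four values of $\Theta$ add up to
$$2+\omega(\delta_1+\delta_3)+\omega'\delta_2+O(\max\delta_i^2),\tag{A1}$$
where $\omega=7+O(1/m)$ and $\omega'=2+O(1/m)$.

Put $H=2mS$. Assign to the numbers of the three lists the respective *weights*
$$\xi=x_j-S-H,\qquad \xi=x_j'+S-H,\qquad \xi=x_j''-S+2H-\tfrac12.$$
The weights sum to $-m/2$. Those of the first two lists are nonpositive, and those of the third are at least $H$.

Besides the poles, the system has $m$ *large* balls of radius $\beta$ and one *small* ball for each number. A small ball has radius $\rho+\lambda\xi/\omega$ for the first two lists, and $\rho+\lambda\xi/\omega'$ for the third. Here $\lambda=c/H^2$, with $c$ so small that the error term in (A1) is at most $\lambda/8$ in absolute value.

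### A.2. From a Matching to a Perfect Placement

Put the poles at $(0,0,\pm h)$, and space the large balls equally along their track. Put one triple in each gap, with the ball from the third list in the middle. The linear term of (A1) is $-\lambda/2$, so the triple fits.

A nonconsecutive pair that includes a small ball is separated by at least two angular steps of about $1/2$, whereas its $\Theta$ is about $1/2$. All balls on the tracks therefore have disjoint interiors. Take $D_i$ to be the ball itself, except that each pole is cut off at the equatorial plane. This proves (i).

### A.3. From an Approximate Placement to a Matching

Call a list of centers *$\tau$-admissible* if

- $|y_i|\le\ell_i+\tau$ for all $i$;
- the poles satisfy $|y_+-y_-|\ge2h-\tau$;
- every other pair satisfies $|y_i-y_j|\ge r_i+r_j-\tau$.

Put $\tau=c'\lambda^2/m^3$, with $c'$ small, and $\epsilon=\sqrt{m\tau}$. We show that a $4\tau$-admissible list yields a matching.

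The parallelogram law gives $|y_++y_-|^2=O(m\tau)$. After a rotation, $y_\pm=(0,0,\pm h)+O(\epsilon)$. For any other ball, with center $y$ at height $z$ and radius $r$, the two pole constraints give
$$|y|^2-2h|z|\ge\ell(r)^2-O(m\epsilon).$$
Since $|y|\le\ell(r)+4\tau$, the center is within $O(\epsilon)$ of its track. All angular distances are consequently at least $\Theta-O(\epsilon)$.

Each of the $m$ gaps between large balls has length at least $2-O(\epsilon)$. The lengths add up to $2m$, so each is at most $2+O(m\epsilon)\le2+\lambda/8$. Four small balls would require a gap of about $5/2$. Every gap therefore contains exactly three, and its linear term in (A1) is at most $\lambda/4$.

The sum of the linear terms over all gaps is
$$\omega\sum_{\rm all}\delta-(\omega-\omega')\sum_{\rm middle}\delta.$$
It equals $-\lambda m/2$ if the middle balls are exactly those of the third list. Otherwise it is larger by at least $(\omega-\omega')\lambda H/\omega'\ge\lambda H$, and then it exceeds $\lambda m/4$, which is impossible.

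So the middle balls come from the third list, and the weights in each gap sum to at most $1/4$. This excludes two balls from the second list in one gap. Each gap thus has one ball from each list, and its numbers satisfy $x+x'+x''\le S+3/4$. The numbers are integers with total $mS$, so every triple sums to $S$.

### A.4. Loss of Volume and the Test

As a function of the distance $D\le2h$ between the poles, the volume of their union has derivative $\pi(R^2-D^2/4)\ge\pi a^2$. It is therefore largest at $D=2h$, where it equals $\mu_++\mu_-$.

Suppose that a placement is not $\tau$-admissible. Either the poles lose volume at least $\pi a^2\tau$, or some other pair of balls overlaps in a set containing a ball of diameter $\tau$. In both cases $\operatorname{vol}(y)\le W-\tau^3/2$.

Choose a polynomially bounded integer $M\ge\max(1/\tau,\,2W/\tau^3)$ that also bounds the size of the system. The test computes distances accurately enough to accept all $3\tau$-admissible lists, and to accept only $4\tau$-admissible ones.

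A placement of volume greater than $(1-1/M)W$ is $\tau$-admissible, and a list within $1/M$ of it is $3\tau$-admissible. This proves (ii), and Section A.3 proves (iii). □
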